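# How Many Messages Does Wyner-Ziv Gradient Compression Need Without Shared Randomness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server can save communication by decoding gradients against a historical gradient. The modulo quantizer that Liang, Zhong, Chen and Wu use for this purpose is unbiased and has at least $3^d$ possible messages in dimension $d$. We determine how far this number can be reduced when the side information is an arbitrary vector known only to the server, the gradients lie within a known distance of it, and all randomness is private. An unbiased quantizer with bounded variance exists exactly when there are at least $2d+1$ messages. For $d=1$, the modulo quantizer has the least worst-case variance among unbiased quantizers. We then consider one round of averaging over $N$ clients with common side information and possibly different encoders, and find the order of the minimax mean squared error for every fixed dimension and alphabet size. For $d\ge3$, alphabets of size $d+1$, $d+2$, $d+3$ and $d+4$ give errors of order $N^{-1/2}$, $N^{-4/5}$, $(\log N)/N$ and $1/N$.

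## I. Introduction

Training a model across many devices requires sending gradients to a server in every round, and this traffic often limits the speed of training. Quantization lowers the traffic, especially when the server already has a good guess of what it will receive.

Coding with such a guess at the decoder goes back to Wyner and Ziv [1]. Davies et al. [2] and Mayekar, Suresh and Tyagi [3] gave versions for worst-case inputs, in which the input is rounded at random to a lattice and only a residue is sent. Liang et al. [4] brought the modulo quantizer of [3] to federated learning. In their method, FedSI, the previous aggregate is the side information for all $N$ clients. The quantizer needs no shared randomness and is unbiased, so the quantization error of the aggregate falls like $1/N$. It uses at least three residues per coordinate, hence at least $3^d$ messages.

The lower bounds in [2], [3], [5] relate bits to error, but they also apply to encoders that know the side information. Such encoders can be unbiased with $d+1$ messages [6]. Non-adaptive one-bit estimation [7], [8] does involve encoders that do not know where the data lie, but it assumes i.i.d. samples. This leaves open how many messages a Wyner-Ziv quantizer needs for worst-case gradients, and whether common side information changes the answer.

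We answer both questions for one round of communication, with private randomness and side information at the server only. *1):* Unbiased quantization with bounded variance needs exactly $2d+1$ messages. Among unbiased scalar quantizers, the modulo quantizer is optimal, including the constant. *2):* With common side information and client-dependent encoders, a multiscale modulo quantizer attains error $O(1/N)$ with $d+4$ messages, for each fixed $d$. Without either condition, $2d+1$ messages are necessary. *3):* We determine the order in $N$ of the minimax error for every smaller alphabet. The lower bounds allow arbitrary encoders and arbitrary joint decoding.

## II. Problem Setting

We consider one aggregation step. Client $j\in\{1,\dots,N\}$ holds a gradient $x_j\in\mathbb R^d$, and the server holds side information $h\in\mathbb R^d$. They satisfy $|x_j-h|\le\Delta$, where $|\cdot|$ is the Euclidean norm. We write $B(h,\rho)$ for the closed ball of radius $\rho$ around $h$.

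An *encoder* with $s$ messages maps each $x\in\mathbb R^d$ to a probability vector $p(x)\in\mathbb R^s$ and sends $m$ with probability $p_m(x)$. A *quantizer* also has, for each $h$, a $d\times s$ matrix $c^h$ whose column $c^h_m$ is the output on message $m$. It is *unbiased* if $c^hp(x)=x$ whenever $|x-h|\le\Delta$. Its *variance* is then
$$\sup_{|x-h|\le\Delta}\ \sum_m p_m(x)\,|c^h_m-x|^2 .$$

An *aggregation scheme* has one encoder per client and an arbitrary estimate $\hat x=\hat x(M_1,\dots,M_N,h)$ of $\bar x=\frac1N\sum_jx_j$, where $M_j$ is the message of Client $j$. The minimax error is
$$\mathcal E_N(d,s)=\inf_{\text{schemes}}\ \sup_{h\in\mathbb R^d}\ \sup_{x_1,\dots,x_N\in B(h,\Delta)}\mathbb E|\hat x-\bar x|^2 .$$
Private randomness at the server does not help, because a random output can be replaced by its conditional mean.

Throughout, $C$ denotes positive constants that depend only on $d$ and $s$ and may change between occurrences. The same dependence is allowed in $O$, $\Omega$ and $\Theta$.

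## III. Quantizers With Few Messages

Section III-A recalls the modulo quantizer, and Section III-B reduces it to $2d+1$ messages. Section III-C goes below this number by allowing a small fraction of the clients to be biased.

### A. Modulo Quantizer

Let $d=1$, $s\ge3$ and $\lambda=2\Delta/(s-2)$. The encoder rounds $x/\lambda$ without bias to a neighboring integer and sends its residue $m$ modulo $s$. The decoder returns the point of $\lambda(m+s\mathbb Z)$ nearest to $h$.

**Lemma 1** (see [3]). *If $|x-h|\le\Delta$, the output is $\lambda$ times the rounded integer. Hence the quantizer is unbiased and has variance at most $\lambda^2/4=\Delta^2/(s-2)^2$.*

### B. Merging Messages

For general $d$, the client privately picks a uniform coordinate $i$ and computes its residue $a\in\{0,1,2\}$ under the ternary modulo quantizer. It sends $(i,a)$ if $a\ne0$, and a single null message otherwise.

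Let $y_{i,a}$ be the scalar decoder's output for coordinate $i$ and residue $a$, and put $y_0=(y_{i,0})_{i\le d}$. The server outputs $y_0+d(y_{i,a}-y_{i,0})e_i$. This does not depend on $i$ when $a=0$.

**Lemma 2.** *This quantizer has $2d+1$ messages, is unbiased, and has variance at most $16d^2\Delta^2$.*

*Proof.* Unbiasedness follows from Lemma 1 by averaging over $i$. The output is within $4d\Delta$ of $y_0$, since $|y_{i,a}-y_{i,0}|\le2\lambda=4\Delta$. ∎

### C. Multiscale Modulo Quantizer

Take $\Delta=1$ and $s=d+k$ with $k\ge1$, and put $n=s-1$. We store $n$ sawtooth functions in the message probabilities. The server can decode if $d$ of them have no jump near $h$. Where too many jumps meet, the encoder replaces fine sawtooth functions by coarser ones, one at a time. Using a spare dimension to pass between scales was suggested by Nash's embedding construction [9].

Fix a top level $H\ge0$ and phases $\theta_0,\dots,\theta_{H+n-1}\in[0,1)$. Define
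$$m(t)=1+(t\bmod n),\qquad u_t=(1,m(t),\dots,m(t)^{d-1}),$$
$$\psi_t(x)=\big(2^{-t}\langle u_t,x\rangle+\theta_t\big)\bmod 1 .$$
Any $d$ of $n$ consecutive vectors $u_t$ are independent, by Vandermonde's determinant. We say that $\psi_t$ *wraps* on a ball if it vanishes somewhere on it.

A level $t\in\{0,\dots,H\}$ is *safe at $x$* if, for every $l$ with $t\le l<H$, at most $k-2$ of $\psi_{l+1},\dots,\psi_{l+n-1}$ wrap on $B(x,2(l-t)+2)$. Level $H$ is always safe, and it is the only safe level when $k=1$. Let $T(x)$ be the least safe level.

**Algorithm 1: Multiscale modulo quantizer**

1. The client sends $M=m(l)$ with probability $\psi_l(x)/n$, for $l=T(x),\dots,T(x)+n-1$. With the remaining probability it sends $M=s$.
2. The server computes $t=\min_{B(h,1)}T$. The candidate indices are $t+1,\dots,t+n-1$ if $t<H$, and $H,\dots,H+n-1$ if $t=H$.
3. It selects $d$ candidates $l$ such that $\psi_l$ does not wrap on $B(h,1)$. If this is impossible, it *fails* and outputs $Q=h$.
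4. Otherwise it outputs the solution $Q$ of the $d$ equations
$$\langle u_l,Q-h\rangle=2^l\big(n\,\mathbf 1\{M=m(l)\}-\psi_l(h)\big).$$

**Lemma 3.** *For any phases, $|T(x)-T(x')|\le1$ when $|x-x'|\le2$, and $|Q-h|\le C2^{T(h)}$. Failure requires at least $k$ of $\psi_H,\dots,\psi_{H+n-1}$ to wrap on $B(h,1)$. If the server does not fail, then $\mathbb EQ=x$ for all $x\in B(h,1)$.*

*Proof.* If $t<H$ is safe at $x$ and $|x-x'|\le2$, then $t+1$ is safe at $x'$, because $B(x',2(l-t))\subset B(x,2(l-t)+2)$. This proves the first claim. The second holds because every candidate is at most $T(h)+n$.

Suppose $t<H$ in step 2. Then $t$ is safe at some $x\in B(h,1)$, and $B(h,1)\subset B(x,2)$. So at least $(n-1)-(k-2)=d$ candidates do not wrap. If $t=H$, failure requires $n-d+1=k$ candidates to wrap.

On $B(h,1)$ we have $T\in\{t,t+1\}$, with $T=H$ if $t=H$. Hence every candidate $l$ satisfies $p_{m(l)}=\psi_l/n$ throughout this ball. If $\psi_l$ does not wrap there, then $2^l(\psi_l(x)-\psi_l(h))=\langle u_l,x-h\rangle$. Taking expectations in step 4 gives $\mathbb EQ=x$. ∎

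In the aggregation scheme, each client has its own fixed phases and the server averages the $N$ outputs.

## IV. Error Analysis

We first record the two restrictions built into Section II.

**Assumption 1** (Side information at the server). The vector $h$ ranges over all of $\mathbb R^d$ and is unknown to the encoders. The radius $\Delta>0$ is fixed and known.

**Assumption 2** (Private randomness). Each client sends one message, and the messages are independent given the inputs. The inputs may depend on the full description of the scheme.

**Theorem 1.** *Under Assumptions 1 and 2:*

*(a) An unbiased quantizer on $\mathbb R^d$ with $s$ messages and finite variance exists if and only if $s\ge2d+1$.*

*(b) For $d=1$ and $s\ge3$, the least variance of an unbiased quantizer is $\Delta^2/(s-2)^2$. The modulo quantizer attains it.*

*Proof.* See Appendix A.

**Theorem 2.** *Under Assumptions 1 and 2, for fixed $d$ and $s$ and all $N\ge2$,*
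$$\frac{\mathcal E_N(d,s)}{\Delta^2}=\begin{cases}\Theta(1),& s\le d,\\ \Theta(N^{-1/2}),& s=d+1,\\ \Theta(N^{-4/5}),& s=d+2,\ d\ge2,\\ \Theta\big((\log N)/N\big),& s=d+3,\ d\ge3,\\ \Theta(1/N),& s\ge\min\{2d+1,\ d+4\}.\end{cases}$$

**Corollary 1.** *Suppose in addition that all clients must use the same encoder. Then error $O(\Delta^2/N)$ is attainable if and only if $s\ge2d+1$. The same threshold holds for arbitrary encoders if the server instead has separate, arbitrary side information $h_j$ for each client, with $|x_j-h_j|\le\Delta$.*

*Proof.* See Appendix B for both results.

**Remark 1.** Liang et al. share the side information among clients in order to save memory. For $d\ge4$, it also lowers the number of messages needed for error $O(1/N)$, from $2d+1$ to $d+4$. Every encoder with at most $2d$ messages is poor for some $h$, but different encoders can be poor in different places.

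**Remark 2.** Algorithm 1 uses level $t$, which has variance $O(4^t)$, with probability $O(2^{-(k-1)t})$ over random phases. The series $\sum_t2^{(3-k)t}$ converges exactly when $k\ge4$. This is why four messages beyond $d$ suffice in every dimension.

**Remark 3.** The variance in Theorem 1(b) is a quarter of the per-coordinate bound in [4, Corollary 1]. That factor comes from the usual variance formula for random rounding. The theorem shows that no unbiased scalar quantizer in this model can improve further.

**Remark 4.** Our lower bounds concern the quantizer guarantee used in [4] and a single aggregation step. They are not convergence bounds for FedSI, whose clients also store the side information. If encoders may use $h$, then $d+1$ messages suffice [6].

## V. Conclusions and Future Works

For side information at the server and private randomness, we found the smallest alphabet for unbiased quantization with bounded variance, and the exact optimal variance in dimension one. We also found the order of the one-round aggregation error for every fixed dimension and alphabet size. The best dependence of the constants on $d$ remains open, as does the effect of a limited amount of shared randomness.

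## References

[1] A. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[2] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," arXiv:2002.09268.

[3] P. Mayekar, A. T. Suresh, and H. Tyagi, "Wyner-Ziv estimators: Efficient distributed mean estimation with side information," arXiv:2011.12160.

[4] K. Liang, H. Zhong, H. Chen, and Y. Wu, "Wyner-Ziv gradient compression for federated learning," arXiv:2111.08277.

[5] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *ICML*, 2017.

[6] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," arXiv:1911.07971.

[7] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358.

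[8] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564.

[9] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[10] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, vol. 39, 1968.

[11] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

[12] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[13] D. Gale, "The game of Hex and the Brouwer fixed-point theorem," *Amer. Math. Monthly*, vol. 86, 1979.

[14] K. Kinneberg, "Discrete length-volume inequalities and lower volume bounds in metric spaces," *Math. Z.*, vol. 282, 2016.

[15] Á. Timár, "Boundary-connectivity via graph theory," *Proc. Amer. Math. Soc.*, vol. 141, 2013.

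## Appendix A: Proof of Theorem 1

We first state the main lemma behind the lower bounds. Put $r=d+2$ and rescale so that $\Delta=r\sqrt d$. For $h\in\mathbb Z^d$, let $W_i(h)=h+\{-i,\dots,i\}^d$, so that $W_r(h)\subset B(h,\Delta)$. For an encoder $p$ and a matrix $c^h$, define
$$b(h)=\max_{x\in W_r(h)}|c^hp(x)-x|,\qquad v(h)=\max_{x\in W_r(h)}\sum_mp_m(x)|c^h_m-h|^2 .$$
If $s\le d$, the columns of $c^h$ lie in an affine hyperplane, so
$$b(h)\ge1.\tag{1}$$

Now let $s=d+k$ with $1\le k\le d$, and let $L$ be a positive integer. For $k\ne2$, put $S_L=\{0,\dots,L\}^k\times\{0\}^{d-k}$. For $k=2$, put $S_L=\Gamma\times\{0,\dots,L\}$. Here $\Gamma\subset\mathbb Z^{d-1}$ is the path from the origin that takes $L$ unit steps along $e_1$, then $L$ along $e_2$, and so on up to $e_{d-1}$. In all cases $|S_L|\le CL^k$.

**Lemma 4.** *Let $\kappa=(k+5)^k$. There are $\epsilon>0$ and $L_0$, depending only on $d$, with the following property. Let $L\ge L_0$, and take any encoder and matrices such that*
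$$\sum_{h\in S_L}b(h)<\begin{cases}\epsilon^2,&k\le2,\\ L^{-\kappa},&k\ge3.\end{cases}$$
*Then more than $\epsilon L$ points of $S_L$ have $v(h)>\epsilon^2L^2$.*

The proof is in Appendix C. By translation, the lemma also holds for integer translates of $S_L$.

**Part (a).** Lemma 2 gives existence. Conversely, an unbiased quantizer with finite variance has $b=0$ and bounded $v$. This contradicts (1) if $s\le d$, and it contradicts Lemma 4 for large $L$ if $d<s\le2d$.

**Part (b).** Lemma 1 gives the upper bound. Suppose an unbiased quantizer has variance at most $\sigma^2$, where $0<(s-2)\sigma<\Delta$.

Consider any decoder that is unbiased with variance at most $\sigma^2$ on an interval $I$ longer than $2(s-2)\sigma$. Its smallest output is at most $\min I$, and its largest is at least $\max I$. Every point of $I$ is within $\sigma$ of an output, so the outputs cut $I$ into pieces of length at most $2\sigma$. There must be at least $s-1$ pieces. Thus all $s$ outputs are distinct, and the middle $s-2$ are interior to $I$.

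Move $h$ from $-\Delta$ to $\Delta$ in steps so small that consecutive intervals $[h-\Delta,h+\Delta]$ overlap in length more than $2(s-2)\sigma$. On each overlap, every convex combination of the two decoders is unbiased with variance at most $\sigma^2$, and so has distinct outputs. Therefore the order of the outputs never changes.

Label the messages so that the outputs are $c_1<\dots<c_s$ at $h=-\Delta$ and $c'_1<\dots<c'_s$ at $h=\Delta$. For $m\le s-2$,
$$c_m\le-2\Delta+2(m-1)\sigma<-2\sigma .$$
Symmetrically, $c'_m>2\sigma$ for $m\ge3$. If $s\ge4$, every message therefore has $c_m^2+(c'_m)^2>4\sigma^2$. But both decoders apply at $x=0$, so the mean of this quantity under $p(0)$ is at most $2\sigma^2$, a contradiction.

If $s=3$, then $c_2<0<c'_2$, so two consecutive decoders differ. Their difference annihilates $p(x)$ on their overlap $[l,l']$. This confines $p([l,l'])$ to a line segment, on which the mean output is affine and injective. Hence
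$$p\big(\tfrac{l+l'}2\big)=\tfrac12p(l)+\tfrac12p(l').$$
The variance at the midpoint is then at least $(l'-l)^2/4>\sigma^2$, again a contradiction. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

### A. Upper Bounds

Returning $h$ gives error at most $\Delta^2$, and Lemma 2 covers $s\ge2d+1$. Since messages may be left unused, it remains to analyze Algorithm 1 for $1\le k\le4$. Take $\Delta=1$ and
$$H=\Big\lfloor\frac{\log_2N}{k+3}\Big\rfloor,\qquad \Phi=\sum_{t=0}^H2^{(3-k)t}.$$

We find good phases by drawing them independently and uniformly. Then $\psi_l$ wraps on a given ball of radius $\rho$ with probability at most $C\rho2^{-l}$, independently over $l$. For $k\ge2$, a union bound gives
$$\Pr\{T(x)>t\}\le C\sum_{l\ge t}\big((l-t+1)2^{-l}\big)^{k-1}\le C2^{-(k-1)t}.$$
Hence $\mathbb E\,4^{T(x)}\le C\Phi$. This also holds for $k=1$, where $T=H$.

Let $T_j$ be the level function of Client $j$. Let $F_j(y)$ indicate that at least $k$ of its functions $\psi_H,\dots,\psi_{H+n-1}$ wrap on $B(y,1+\sqrt d)$. Then $\mathbb EF_j(y)\le C2^{-kH}$.

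For independent $Y_j\in[0,A]$, Chernoff's bound gives
$$\Pr\Big\{\sum_jY_j\ge2\sum_j\mathbb EY_j+A\chi\Big\}\le e^{-\chi}.$$
The functions $T_j$ and $F_j$ have period $2^{H+n}$ in each coordinate. Take $\chi=C(H+1)$ and a union bound over the integer points of one period. We obtain fixed phases such that, for every $y\in\mathbb Z^d$,
$$\frac1N\sum_j4^{T_j(y)}\le C\Big(\Phi+\frac{4^H(H+1)}N\Big)\le C\Phi,$$
$$\frac1N\sum_jF_j(y)\le C\Big(2^{-kH}+\frac{H+1}N\Big).$$

For any $h$, let $y$ be a nearest integer point. By Lemma 3, $T_j(h)\le T_j(y)+d$, and decoding Client $j$ fails only if $F_j(y)=1$. A failure causes bias at most one. Adding the variance and the squared bias gives, for all admissible inputs,
$$\mathbb E|\hat x-\bar x|^2\le C\big(\Phi/N+4^{-kH}\big).$$
For $k=1,2,3,4$, this is $O(N^{-1/2})$, $O(N^{-4/5})$, $O((\log N)/N)$ and $O(1/N)$, respectively.

### B. Lower Bounds

We return to the scaling of Appendix A. The next lemma reduces joint decoding to separate decoding. It combines Hájek's projection [10] with a penalized maximization as in [11]. For related reductions to linear estimators, see [12].

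**Lemma 5.** *Fix $h_1,\dots,h_N\in\mathbb Z^d$. Suppose an estimate $\hat x(M_1,\dots,M_N)$ has mean squared error at most $R>0$ whenever $x_j\in W_r(h_j)$ for all $j$. Then there are matrices, one per client, whose quantities $b_j,v_j$ satisfy*
$$\frac1N\sum_jb_j(h_j)\le C\sqrt R,\qquad\frac1N\sum_jv_j(h_j)\le C(NR+1).$$

*Proof.* We construct each row of the matrices separately. Fix an output coordinate, and read $\hat x$, $\bar x$ and all other vector values below in that coordinate.

Put $n_0=(2r+1)^d$. Draw independent inputs $X_j$ from laws $\mu_j=1/n_0+\nu_j$ on $W_r(h_j)$, where each $\nu_j$ sums to zero and $\|\nu\|_\infty=\max_{j,x}|\nu_j(x)|\le1/(2n_0)$. The function $G(\nu)=\mathbb E(\hat x-\bar x)$ is affine in each $\nu_j$, and $|G|\le\sqrt R$.

Choose $\nu$ to maximize $G(\nu)-8n_0\sqrt R\|\nu\|_\infty$. Comparison with $\nu=0$ gives $\|\nu\|_\infty\le1/(4n_0)$, so the maximizer is interior. Thus the derivative of $G$ in any zero-sum direction of norm at most one is at most $8n_0\sqrt R$.

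Under these laws, define
$$c^j_m=\mathbb EX_j+N\big(\mathbb E[\hat x\mid M_j=m]-\mathbb E\hat x\big),$$
with $c^j_m=h_j$ for messages of probability zero. If $p^j$ is the encoder of Client $j$, the derivative of $G$ when $\mu_j$ moves toward the point mass at $x$ is
$$\mathbb E[\hat x-\bar x\mid X_j=x]-\mathbb E(\hat x-\bar x)=\big(c^jp^j(x)-x\big)/N .$$
Choosing the worst point and sign for all clients at once proves the first bound.

The centered variables $\mathbb E[\hat x\mid M_j]-\mathbb E\hat x$ are projections of $\hat x-\mathbb E\hat x$ onto orthogonal subspaces. Hence
$$\sum_j\operatorname{Var}(c^j_{M_j})\le N^2\operatorname{Var}(\hat x)\le2N^2R+2Nr^2.$$
The second bound follows because $\mu_j\ge1/(2n_0)$ and $|\mathbb Ec^j_{M_j}-h_j|\le r$. ∎

Let $R$ be the worst-case error of any scheme.

*All alphabets.* Draw the inputs independently and uniformly from $s+1$ equally spaced points on a diameter of $B(0,\Delta)$. They remain independent given the messages. Each posterior mean takes at most $s$ values, so one input point is at least half a spacing away from all of them. Each expected posterior variance is thus at least $1/C$, which gives $R=\Omega(1/N)$.

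Now apply Lemma 5 at every $h\in\mathbb Z^d$, with all $h_j=h$. Its second bound becomes $CNR$. For $s\le d$, its first bound and (1) give $R=\Omega(1)$.

*The cases $k=1,2$.* Let $L=\lfloor R^{-1/(2k)}/C_1\rfloor$ for a large constant $C_1$. If $L<L_0$, then $R=\Omega(1)$. Otherwise, by Markov's inequality, at least half the clients satisfy the hypothesis of Lemma 4. Thus
$$\tfrac12\epsilon^3L^3\le\frac1N\sum_j\sum_{h\in S_L}v_j(h)\le CL^kNR .$$
This gives $R=\Omega(N^{-2k/(k+3)})$, as required.

*The case $k=3$.* We may assume that $N$ is large and $R\le N^{-1/2}$. Let $L_1$ be the largest power of two with $L_1^{3+\kappa}\le N^{1/4}/C_1$, and put $\Lambda=\{0,\dots,L_1-1\}^3\times\{0\}^{d-3}$. By Markov's inequality, some client has $\sum_\Lambda b<L_1^{-\kappa}$ and $|\Lambda|^{-1}\sum_\Lambda v\le CNR$.

Take any $L$ with $L_0\le L<L_1$ and $L+1$ a power of two. Translates of $S_L$ tile $\Lambda$, and Lemma 4 applies to each. So $v>\epsilon^2L^2$ on a fraction $\Omega(L^{-2})$ of $\Lambda$. There are $\Omega(\log N)$ such values of $L$. They grow geometrically, so
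$$\sum_L\epsilon^2L^2\,\mathbf 1\{v(h)>\epsilon^2L^2\}\le Cv(h).$$
Averaging over $\Lambda$ gives $NR=\Omega(\log N)$. This proves Theorem 2. ∎

### C. Proof of Corollary 1

Lemma 2 gives sufficiency in both models, and Theorem 2 covers $s\le d$. Suppose $d<s\le2d$ and the error is at most $A/N$ for arbitrarily large $N$. Fix $L\ge L_0$ with $\epsilon^2L^2>3C(A+1)$, where $C$ is from Lemma 5.

By Lemma 4, there is $b_0>0$, independent of $N$, such that each encoder has a point $h_j\in S_L$ where no matrix achieves both $b\le b_0$ and $v\le\epsilon^2L^2$. Choose equal points for equal encoders. Then Lemma 5 applies to these points in either model. By Markov's inequality, some client has $b_j\le3C\sqrt{A/N}$ and $v_j\le3C(A+1)$. This is impossible for large $N$. ∎

## Appendix C: Proof of Lemma 4

Write $S=S_L$ and regard it as a $k$-dimensional box. For $k=2$, this means parametrizing $\Gamma$ by arc length, which preserves $\ell_1$ distances. Two distinct points are *adjacent* if each box coordinate differs by at most one. Adjacent points satisfy $h'\in W_1(h)$.

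Paths do not repeat points. The *$f$-weight* of a set or path is the sum of $f$ over its points. A *crossing* is a path joining opposite faces of a box.

The proof shows that small bias forces a long path along which the decoders barely change, and that $v$ is large at many points of such a path.

### A. Auxiliary Lemmas

**Lemma 6** (Hex theorem, see [13]). *If a $k$-dimensional discrete cube is colored with colors $1,\dots,k$, then for some $i$ a path of color $i$ joins the two faces orthogonal to axis $i$.*

The next lemma is a standard length-area argument; compare [14].

**Lemma 7.** *Let $f,g\ge0$ on a discrete square, with $\sum fg\le\eta^2$ and $\eta>0$. Then some crossing has $f$-weight at most $\eta$, or some crossing has $g$-weight at most $\eta$.*

*Proof.* Let $D(h)$ be the least $f$-weight of a path from the left side to $h$. Put $X_t=\{h:D(h)-f(h)\le t<D(h)\}$. Then
$$\int\sum_{h\in X_t}g(h)\,dt=\sum_h f(h)g(h).\tag{2}$$
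So some $t\in[0,\eta]$ has $X_t$ of $g$-weight at most $\eta$. If the first alternative fails, every left-to-right path has a first point with $D>t$, and that point lies in $X_t$. By Lemma 6, $X_t$ contains a top-to-bottom crossing. ∎

**Lemma 8.** *Let $J\subset\mathbb R^d$ be finite. Let $J'$ consist of those $h\in J$ for which some matrix $c$ satisfies*
$$\max_{x\in J}|cp(x)-x|\le\eta,\qquad\sum_mp_m(h)|c_m-h|\le\eta.\tag{3}$$
*Then each coordinate projection of $J'$ is covered by $C$ intervals of length $C\eta$.*

*Proof.* Let $\ell$ be a coordinate function, and let $\mathcal F$ be the span of $\ell,p_1,\dots,p_s$ as functions on $J$. By Auerbach's lemma, $\mathcal F$ has a basis of functions of sup norm one in which every $f\in\mathcal F$ has coefficients bounded by $\|f\|_\infty$. List $p_1,\dots,p_s$, followed by this basis, as $\phi_1,\phi_2,\dots$.

For $h\in J'$, put $\omega_m=p_m(h)$ for $m\le s$ and $\omega_m=1$ otherwise. Then $|\phi_m(h)|\le\omega_m$. By (3), there is a representation
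$$\ell-\ell(h)=\sum_mt_m\phi_m,\qquad\sum_m\omega_m|t_m|\le(s+2)\eta .$$
Minimizing the last sum is a linear program. A basic optimal solution is supported on a sublist $\mathcal B$ that is a basis of $\mathcal F$.

Expand $\ell=\sum_{\mathcal B}\alpha_m\phi_m$ and $1=\sum_{\mathcal B}\gamma_m\phi_m$, so that $t_m=\alpha_m-\ell(h)\gamma_m$. Evaluating the second expansion at $h$ gives an $m$ with $\omega_m|\gamma_m|\ge1/(s+1)$. Hence
$$|\ell(h)-\alpha_m/\gamma_m|\le(s+1)(s+2)\eta .$$
There are at most $C$ pairs $(\mathcal B,m)$. ∎

### B. Paths on Which the Decoder Barely Changes

Call $h\in S$ *light* if $v(h)\le\epsilon^2L^2$. Suppose, for a contradiction, that at most $\epsilon L$ points are not light. We take $\epsilon$ small and then $L_0$ large, with $\epsilon L_0\ge1$. The constants $C$ below do not depend on $\epsilon$ or $L$. Call a set *small* if its diameter is at most $C\epsilon L$.

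Each coordinate projection of a connected set is an interval of integers, and the points that are not light account for at most $\epsilon L$ of them. So a connected set $J$ is small in either of these cases:

- **(S1)** Its light points are covered by $C$ small sets.
- **(S2)** Every light $h\in J$ has a matrix satisfying (3) with $\eta=C\epsilon L$.

The second case uses Lemma 8. At a light point, $c^h$ satisfies the second inequality of (3) by Cauchy–Schwarz.

Increase $b$ slightly, preserving the hypothesis, so that it is a positive upper bound on the bias. Let $\beta(h)$ be the maximum of $b$ over $h$ and its neighbors. Then $\beta\le1$ and $\sum\beta\le C\sum b$.

Put $P(x)=(x/L,p(x))$. Its norm is at most $C$ on every $W_r(h)$ with $h\in S$. Let $\sigma_m(W)$ be the $m$-th singular value of the matrix with columns $P(x)$, $x\in W$. Define
$$a_i(h)=\max\{L\sigma_{d+1+i}(W_{i+1}(h)),\ \beta(h)\}\quad(0\le i<k),\qquad a_k=\beta,$$
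$$w_i=a_i/a_{i-1}\quad(1\le i\le k).$$

A linear map of norm at most $C$ sends $P(x)$ to $((x-h)/L,1)$. It follows that $a_0\ge1/C$, so
$$w_1\cdots w_k\le C\beta.\tag{4}$$
Also $a_i\le CL$, and
$$L\sigma_{d+1+i}(W_{i+1}(h))\le Ca_i(h)\qquad(0\le i\le k).\tag{5}$$
For $i=k$, this holds because the columns are within $\beta(h)/L$ of the $s$-dimensional space $G_h=\{(c^hy/L,y):y\in\mathbb R^s\}$.

Let $V_i(h)$ be spanned by the top $d+i$ left singular vectors for $W_i(h)$.

**Lemma 9.** *Suppose $h$ and $h'$ are joined by a path of $w_i$-weight at most $\delta$, where $\delta$ is below a sufficiently small constant. Then:*

*(a) Every unit vector of $V_i(h)$ equals $\sum_{x\in W_i(h)}\nu_xP(x)$ with $\|\nu\|_1\le CL/a_{i-1}(h)$.*

*(b) $\operatorname{dist}(P(x),V_i(h))\le C\delta$ for all $x\in W_1(h')$.*

*(c) If $i=k$, then $|c^{h'}_m-c^h_m|\le C\delta(L+|c^h_m|)$ for every $m$.*

*Proof.* Since $w_i(h)<1$, we have $a_{i-1}(h)>\beta(h)$. Thus $\sigma_{d+i}(W_i(h))=a_{i-1}(h)/L$, which gives (a).

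For (b), let $U(y)$ be spanned by the top $d+i$ left singular vectors for the larger set $W_{i+1}(y)$. By (5),
$$\operatorname{dist}(P(x),U(y))\le Ca_i(y)/L\le Cw_i(y)\qquad(x\in W_{i+1}(y)).\tag{6}$$
The gap between two subspaces is the norm of the difference of their orthogonal projections. For equal dimensions, it is the largest distance from a unit vector of one to the other.

Let $y,y'$ be equal or consecutive points of the path. Since $W_i(y)\subset W_{i+1}(y')$, part (a) and (6) give
$$\operatorname{gap}(V_i(y),U(y'))\le Ca_i(y')/a_{i-1}(y).$$
Name consecutive points so that $a_{i-1}(y)\ge a_{i-1}(y')$. Comparing both $U(y)$ and $U(y')$ with $V_i(y)$ bounds their gap by $C(w_i(y)+w_i(y'))$. Summing along the path gives $\operatorname{gap}(V_i(h),U(h'))\le C\delta$. Now (6) gives (b).

For (c), first let $h'$ be adjacent to $h$. Replace each column $P(x)$, $x\in W_k(h)$, by $(c^hp(x)/L,p(x))\in G_h$. Each moves by at most $w_k(h)a_{k-1}(h)/L$, so the $s$-th singular value remains at least $a_{k-1}(h)/(2L)$. The new columns therefore span $G_h$. Expressing $(c^h_m/L,e_m)$ in them gives
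$$e_m=\sum_x\nu_xp(x),\qquad\|\nu\|_1\le C(L+|c^h_m|)/a_{k-1}(h).$$
On $W_k(h)$ we have $|(c^{h'}-c^h)p(x)|\le2\beta(h)$. Hence $|c^{h'}_m-c^h_m|\le Cw_k(h)(L+|c^h_m|)$. Iterating along the path proves (c). ∎

Every light $h$ has a message $m$ with $p_m(h)\ge1/s$, and then $|c^h_m-h|\le C\epsilon L$. In a connected set of $w_k$-weight at most $C\epsilon$, Lemma 9(c) shows that light points with the same such $m$ are within $C\epsilon L$ of each other. So (S1) gives a third criterion:

- **(S3)** A connected set of $w_k$-weight at most $C\epsilon$ is small.

### C. The Cases $k=1$ and $k\ge3$

If $k=1$, then (4) and (S3) show that $S$ itself is small. This is false for small $\epsilon$.

If $k\ge3$, put $\vartheta_i=L^{-(k+5)^i}$. Then $a_0>\vartheta_0$ and $a_k\le\vartheta_k$. Color $h$ by the least $i\ge1$ with $a_i(h)\le\vartheta_i$. Lemma 6 gives a crossing $J$ of one color $i$. Write $\vartheta=\vartheta_{i-1}\le1/L$. On $J$ we have $a_{i-1}>\vartheta$, and the $w_i$-weight of $J$ is at most $(L+1)^k\vartheta^{k+4}\le C\vartheta^4$.

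For a light $h\in J$, obtain $c$ from $c^h$ by replacing with $h$ every column farther than $\vartheta^{-4}$ from $h$. This adds at most $v(h)\vartheta^4\le\vartheta^2$ to the bias on $W_r(h)$, which is then at most $2\vartheta^2$.

The map $E(\xi,y)=cy-L\xi$ satisfies $E(P(x))=cp(x)-x$ and has norm at most $C\vartheta^{-4}$. By Lemma 9(a), its norm on $V_i(h)$ is at most $CL\vartheta\le C$. Lemma 9(b) now gives $|cp(x)-x|\le C\le C\epsilon L$ for all $x\in J$. By (S2) the crossing is small, a contradiction.

### D. The Case $k=2$

The truncation just used is too costly for the exponent $4/5$. Instead, we first find a large set on which one fixed message is likely, and then follow that message's output.

*Step 1: A connected set with small holes.* By (4), $\sum w_1w_2\le\eta^2$ for some $\eta=C\epsilon$. Apply Lemma 7 to a square of side $L$ in $S$. By (S3), it gives a crossing of $w_1$-weight at most $\eta$.

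Fix $h_0$ on this crossing. Let $D(h)$ be the least $w_1$-weight of a path in $S$ from $h_0$ to $h$, and define $X_t$ as in Lemma 7 with $f=w_1$. As in (2), some $t\in[\eta,2\eta]$ has $X_t$ of $w_2$-weight at most $\eta$. The set $K=\{D\le t\}$ is connected and contains the crossing.

Call the components of $S\setminus K$ *holes*. The *rim* of a hole consists of its points adjacent to $K$. All rims lie in $X_t$.

Each rim is connected, by the following parity argument in the style of [15]. Suppose it splits into nonempty parts $Y,Y'$ with no edge between them. Every triangle contains zero or two edges from $Y$ to $K$. Every closed walk is a sum of triangles modulo two, so it uses an even number of these edges. But a walk from $K$ to $Y$, through the hole to $Y'$, and back through $K$ uses exactly one.

By (S3), each rim lies in a small rectangle. The complement of this rectangle in $S$ is connected and meets $K$. Every path from the hole to $K$ passes through the rim, so the hole also lies in the rectangle. Thus all holes are small.

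*Step 2: One likely message.* Let $\bar K$ be the union of $K$ and all rims. By Lemma 9(b), $P(\bar K)$ lies within $C\epsilon$ of the $(d+1)$-dimensional space $V=V_1(h_0)$.

The points $L(e_1+\dots+e_j)$, $0\le j\le d$, belong to $S$, so each is within $C\epsilon L$ of $K$. Consequently the map $\pi(\xi,y)=(\xi,\sum_my_m)$ sends $d+1$ vectors of $V$, each of norm at most $C$, to within $C\epsilon$ of the fixed basis $(e_1+\dots+e_j,1)$. Hence $|u|\le C|\pi u|$ on $V$, and
$$|p(x)-p(x')|\le C\big(\epsilon+|x-x'|/L\big)\qquad(x,x'\in\bar K).\tag{7}$$

Take a square $S'\subset S$ of side $\lfloor\rho L\rfloor$. Here $\rho>0$ is a small constant depending only on $d$, and $\epsilon$ is chosen much smaller than $\rho$. Let $S''$ be the union of $S'$ and the holes meeting it. By (7), some message, say $s$, has probability at least $1/(2s)$ throughout $\bar K\cap S''$. Writing $z(h)=c^h_s$, we obtain
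$$|z(h)-h|\le C\epsilon L\qquad\text{for light }h\in\bar K\cap S''.\tag{8}$$

*Step 3: A second pair of weights.* Put $q=(p_1,\dots,p_{d+1})$. Then $c^hp(x)=z(h)+A_hq(x)$, where $A_h$ has columns $c^h_m-z(h)$. Let
$$\tau(h)=\min_{\alpha\in\mathbb R^{d+1}}\ \max_{x\in W_2(h)}|\alpha^\top q(x)-1|,$$
and let $\alpha_h$ be a minimizer. For $h'$ adjacent to $h$, the vector $z(h')-z(h)+(A_{h'}-A_h)q(x)$ has norm at most $2\beta(h)$ on $W_2(h)$. Taking its inner product with $z(h')-z(h)$ shows that
$$\tau(h)\,|z(h')-z(h)|\le2\beta(h).\tag{9}$$
The clipped vector $\zeta=z/\max\{|z|,2dL\}$ satisfies
$$|\zeta(h')-\zeta(h)|\le\frac{4|z(h')-z(h)|}{L+|z(h)|}.\tag{10}$$

On $K$, put $f=\beta+(L+|z|)\tau$, and let $g(h)\le2$ be the maximum of $|\zeta(h')-\zeta(h)|$ over neighbors $h'$. Off $K$, put $f=1$ and $g=0$. By (9) and (10), $fg\le10\beta$. Lemma 7 gives a crossing of $S'$ whose $g$-weight or $f$-weight is at most $C\epsilon$. We exclude both possibilities.

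*Step 4: Small $g$-weight.* Follow the crossing. Whenever it enters a hole, replace the part from that entry to its last visit to the hole by a path in the rim. If the crossing starts or ends in that hole, delete this part instead. The new path lies in $\bar K\cap S''$ and has diameter at least $\rho L/C-C\epsilon L$.

Steps with an endpoint in $K$ come from the old crossing, so together they change $\zeta$ by at most $C\epsilon$. The rims have total $w_2$-weight at most $\eta$, and each is used at most once. By Lemma 9(c) and (10), the steps inside rims also change $\zeta$ by at most $C\epsilon$ in total.

At light points of the new path, (8) gives $|\zeta(h)-h/(2dL)|\le C\epsilon$. These points therefore form a small set. By (S1) the path is small, a contradiction.

*Step 5: Small $f$-weight.* Such a crossing $J$ lies in $K$. Define the square matrix
$$B_h=\begin{pmatrix}A_h+z(h)\alpha_h^\top\\ L\alpha_h^\top\end{pmatrix}.$$
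It satisfies $|B_hq(x)-(x,L)|\le f(h)$ on $W_2(h)$.

For consecutive $h,h'\in J$, let $Y$ have columns $q(h+e_i)-q(h)$ for $1\le i\le d$, followed by $q(h)/L$. Both $B_hY$ and $B_{h'}Y$ are within $C(f(h)+f(h'))$ of
$$\begin{pmatrix}I&h/L\\0&1\end{pmatrix}.$$
This matrix and its inverse have norm at most $C$. So $B_h$ and $B_{h'}$ are invertible, and $\|B_hB_{h'}^{-1}-I\|\le C(f(h)+f(h'))$.

Multiplying along $J$ gives $\|B_hB_x^{-1}-I\|\le C\epsilon$ for all $h,x\in J$. Hence $|B_hq(x)-(x,L)|\le C\epsilon L$. For light $h$, (8) gives $|z(h)|\le CL$, so
$$c^hp(x)-x=\big[(A_h+z(h)\alpha_h^\top)q(x)-x\big]-z(h)\big[\alpha_h^\top q(x)-1\big]$$
has norm at most $C\epsilon L$ on $J$. By (S2) the crossing is small. This contradiction completes the proof of Lemma 4. ∎
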